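\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{mydef}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Derivation of the Whittle Index Policy for Multichannel Scheduling with Uniform Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns a slotted system in which several classes of queues compete for a smaller number of channels. Buffers are infinite, holding costs are linear, and the arrivals to a queue of transmission rate $R$ are uniform on $\{0,\dots,R-1\}$. Kriouile, Larranaga and Assaad computed the discounted Whittle indices of this system and showed how to replace them, without changing the policy, by values that stay finite as the discount factor tends to one. We give a short proof of these results. One identity for the cost difference between the two actions, followed by one contraction estimate, yields indexability, the indices and the optimality of threshold policies together. No convexity, submodularity or policy evaluation is needed. The replacement theorem, as originally stated, fails for small holding costs. We prove it, on its whole range of discount factors, under an explicit condition that can always be met by a change of cost unit and that is necessary when each class has at least two users.
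\end{abstract}

\section{Introduction}

Sharing a few channels among many queues so as to keep the backlog small is a Restless Bandit Problem (RBP), since a queue keeps receiving packets while it waits. General RBPs are PSPACE-hard \cite{papadimitriou}. A common remedy is the heuristic of Whittle \cite{whittle}, which attaches an index to each state of each queue and serves the queues with the largest indices. To use it, one must prove that the indices exist and then compute them.

Kriouile, Larranaga and Assaad \cite{kla} did so for slotted queues with infinite buffers, linear holding costs and uniform arrivals. Their main result has two parts. The first is a closed form for the discounted index \cite[Prop.~8]{kla}. The second states that, for discount factors above an explicit bound, the indices of long queues can be replaced by constants without altering the policy \cite[Thm.~1]{kla}. This gives a scheduling rule for the average cost problem.

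In this paper, we prove both parts using only the standard theory of discounted dynamic programming with bounded costs. We show that the cost difference between transmitting and idling at state $n$ is an explicit term plus two corrections. The only correction that can lower it comes from states below $n$, and the only one that can raise it comes from states at or above $n$. It follows in a few lines that the cost difference has the sign of the explicit term, and this determines the index.

One point of the original statement must be amended. The constants in \cite[Thm.~1]{kla} are quadratic in the cost weights, whereas the indices are linear in them, so the statement fails when the weights are small. We prove it whenever the product of weight and rate is at least one in every class. This normalization is used tacitly in \cite[App.~F]{kla} and can always be arranged by rescaling. We also give the exact condition for systems with at least two users per class, and a choice of constants that is valid for all positive weights.

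\subsection{Related Work}

Indexability is most often established by proving that threshold policies are optimal and then following the best threshold as the price of service varies; see the survey \cite[Sec.~5]{ninoreview}. Ni\~no-Mora's partial conservation laws \cite{ninopcl} offer another route, in which one verifies conditions on marginal work and marginal productivity over a family of policies. A recent application to scheduling is \cite{ninoaoi}. Other general sufficient conditions appear in \cite{akbarzadeh}. We use none of these results.

The closest works are \cite{kla} and its finite-buffer companion \cite{finite}. In \cite{finite}, the value function is shown to be increasing and $R$-convex. This gives submodularity and hence threshold policies, and the indices are then computed from stationary distributions. The proof in \cite{kla}, which is the only one we know for the discounted infinite-buffer formula, starts from the same structural results. It then compares the two actions under each threshold policy, with separate calculations for thresholds below $R$ and from $R$ on. It excludes the infinite threshold by a further argument, and it refers to \cite{finite} for indexability.

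Our proof keeps two observations from these papers. The first is that serving a queue of length $i+R$ and leaving alone a queue of length $i$ lead to the same future \cite[Lemma~2]{kla}, \cite[Sec.~III]{finite}. The second is the cancellation between overlapping sums of the value function in \cite[App.~A]{kla}. What we add is to apply them to the \emph{optimal} value function, at every state, without knowing the optimal policy. The resulting correction terms are controlled by the usual contraction estimate, and all the structural steps listed above become unnecessary. The final comparison of short and long queues follows the plan of \cite[App.~F]{kla}.

Section~\ref{sec:model} presents the model and Section~\ref{sec:relaxed} the single-queue problem. Section~\ref{sec:index} derives the indices and the policy. Section~\ref{sec:example} shows on an example why the weights must be normalized, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

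\section{System Model}\label{sec:model}

\subsection{System model description}

The model is that of \cite{kla}. There are $N$ users, each with an infinite buffer, and $M$ channels, where $1\le M<N$. The users are divided into $K$ classes. Class $k$ has an integer transmission rate $R_k\ge2$ and a weight $a_k>0$. Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The queue of user $i$ in class $k$ evolves as
\[
q_i^k(t+1)=\big(q_i^k(t)-R_ks_i^k(t)\big)^++A_i^k(t),
\]
where $s_i^k(t)=1$ if the user holds a channel in slot $t$ (the active action) and $s_i^k(t)=0$ otherwise (the passive action). The arrivals $A_i^k(t)$ are independent and uniform on $\{0,\dots,R_k-1\}$.

\subsection{Problem formulation}

A policy chooses the actions from the observed history, subject to $\sum_{k,i}s_i^k(t)\le M$ in every slot. The aim is to minimize the average cost
\[
\limsup_{T\to\infty}\frac1T\,\E\sum_{t=0}^{T-1}\sum_{k,i}a_kq_i^k(t).
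\]
As in \cite{kla}, this criterion is approached through the discounted cost $\E\sum_{t\ge0}\beta^t\sum_{k,i}a_kq_i^k(t)$, with $0<\beta<1$.

\section{Relaxed Problem and Bellman Equation}\label{sec:relaxed}

\subsection{Problem Decomposition}

Whittle's relaxation removes the channel constraint and charges a price $W\in\mathbb R$ for each active action. The queues no longer interact, so we consider a single one and omit the labels $i$ and $k$. Its optimal cost from state $n\in\{0,1,\dots\}$ is
\begin{equation}\label{eq:single}
V(n)=\inf_\phi\,\E^\phi\Big[\sum_{t\ge0}\beta^t\big(aq(t)+Ws(t)\big)\,\Big|\,q(0)=n\Big],
\end{equation}
where $\phi$ ranges over all policies for this queue.

\subsection{Bellman equation}

\begin{mydef}
For $s\in\{0,1\}$, the cost of taking action $s$ in state $n$ and continuing optimally is
\begin{equation}\label{eq:C}
C_s(n)=an+Ws+\frac\beta R\sum_{j=0}^{R-1}V\big((n-Rs)^++j\big).
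\end{equation}
The cost difference is $g(n)=C_1(n)-C_0(n)$.
\end{mydef}

The holding cost is unbounded, but this is harmless because the queue has bounded jumps.

\begin{Lemma}\label{lem:bellman}
We have $V=\min\{C_0,C_1\}$, and a stationary policy that attains this minimum in every state is optimal. The function $g$ is bounded.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:bellman}.
\end{proof}

\section{Whittle's index}\label{sec:index}

\begin{mydef}
Let $D(W)=\{n:g(n)\ge0\}$ be the set of states in which the passive action is optimal at price $W$. A class is indexable if $D(W')\subseteq D(W)$ whenever $W'<W$. The Whittle index of state $n$ is then $\min\{W:n\in D(W)\}$.
\end{mydef}

\subsection{Indices for the discounted cost}

Let $m=\min\{n,R\}$ be the number of packets that a transmission removes in state $n$, and set
\[
w(n)=\frac{\beta aRm}{R-\beta m},\qquad
b(n)=\Big(1-\frac{\beta m}R\Big)\big(W-w(n)\big).
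\]
The function $w$ is nondecreasing, and $b(n)$ has the sign of $W-w(n)$.

\begin{Lemma}\label{lem:identity}
For every $n\ge0$,
\begin{equation}\label{eq:identity}
g(n)=b(n)+\frac\beta R\sum_{i=n-m}^{n-1}\big[g(i+R)^+-g(i)^-\big].
\end{equation}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:identity}.
\end{proof}

Every $i$ in this sum satisfies $i<n\le i+R$. Since $w$ is monotone, this prevents the sum from reversing the sign of $b(n)$.

\begin{proposition}\label{prop:index}
For all $\beta\in(0,1)$, $W\in\mathbb R$ and $n\ge0$, the number $g(n)$ is positive, zero or negative according as $W-w(n)$ is. Hence $D(W)=\{n:w(n)\le W\}$, a threshold policy is optimal in \eqref{eq:single}, and every class is indexable. The Whittle index in class $k$ is
\begin{equation}\label{eq:index}
W_k(n)=\begin{cases}
\dfrac{\beta a_kR_kn}{R_k-\beta n},&0\le n<R_k,\\[3mm]
\dfrac{\beta a_kR_k}{1-\beta},&n\ge R_k.
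\end{cases}
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:index}.
\end{proof}

\subsection{Whittle index policy}

Given a table of indices and the current queue lengths, call a set of $M$ users an \emph{allocation} if no user outside it has a larger index than a user inside it. Two tables \emph{define the same policy} if they give the same allocations for all queue lengths. The Whittle index policy is the one defined by \eqref{eq:index}.

The second line of \eqref{eq:index} diverges as $\beta\to1$. To avoid this, put
\[
\ell=\min_j a_jR_j,\qquad L=\max_j a_jR_j^2,
\]
and consider the table proposed in \cite[Thm.~1]{kla}:
\begin{equation}\label{eq:modified}
\widetilde W_k(n)=\begin{cases}
\dfrac{\beta a_kR_kn}{R_k-\beta n},&0\le n<R_k,\\[3mm]
a_kR_kL,&n\ge R_k.
\end{cases}
\end{equation}

\begin{thm}\label{thm:main}
Let $1-\ell/L<\beta<1$.
\begin{enumerate}
\item The table \eqref{eq:modified} defines the Whittle index policy if
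\begin{equation}\label{eq:condition}
\ell L>\max_j W_j(R_j-1),
\end{equation}
and in particular whenever $\ell\ge1$.
\item For arbitrary positive weights, it defines the Whittle index policy once $a_kR_kL$ is replaced by $a_kR_kL/\ell$.
\item If every class has at least two users and \eqref{eq:condition} fails, then \eqref{eq:modified} does not define the Whittle index policy.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Multiplying all weights by a common positive number changes neither the scheduling problem, nor the Whittle index policy, nor the bound $1-\ell/L$. The assumption $\ell\ge1$ is therefore only a choice of cost unit.

\subsection{Passage to the average cost}

Take $\ell\ge1$ and let $\beta\to1$ in \eqref{eq:modified}. The limiting table first serves the queues with $n\ge R_k$, in decreasing order of $a_kR_k$. It then serves the others, in decreasing order of $a_kR_kn/(R_k-n)$. This is the average cost rule of \cite{kla}. The table has finitely many distinct entries, so its strict inequalities persist for $\beta$ near $1$. For such $\beta$, by Theorem~\ref{thm:main}, every Whittle allocation is an allocation of this rule.

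The limit of the indices also solves the single-queue average cost problem. This fact is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:average}
Let $\overline w(n)=aRn/(R-n)$ for $n<R$, and $\overline w(n)=+\infty$ for $n\ge R$. For every $W\in\mathbb R$, the policy that is passive exactly when $\overline w(n)\le W$ is optimal in \eqref{eq:single} for all $\beta$ close enough to $1$. From every initial state, it also minimizes
\[
\limsup_{T\to\infty}\frac1T\,\E\sum_{t=0}^{T-1}\big(aq(t)+Ws(t)\big).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:average}.
\end{proof}

\section{Numerical Example}\label{sec:example}

Take one channel and two users of the same class, with $R_1=2$, $a_1=0.1$ and $\beta=0.75$. Then $\ell=0.2$ and $L=0.4$, so $\beta>1-\ell/L=0.5$. The tables have the following exact values.
\begin{center}
\begin{tabular}{l|ccc}
 & $n=0$ & $n=1$ & $n\ge2$\\ \hline
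Whittle index \eqref{eq:index} & $0$ & $0.12$ & $0.6$\\
Table \eqref{eq:modified} & $0$ & $0.12$ & $0.08$\\
Theorem~\ref{thm:main}, part 2 & $0$ & $0.12$ & $0.4$
\end{tabular}
\end{center}
When the queue lengths are $1$ and $2$, the Whittle index policy serves the longer queue, while \eqref{eq:modified} serves the shorter one. Thus \cite[Thm.~1]{kla} cannot hold for all positive weights. The rescaled constant restores the correct order.

\section{Conclusion}\label{sec:conclusion}

For infinite-buffer queues with uniform arrivals and linear costs, the Whittle indices can be read from the single identity \eqref{eq:identity}. Threshold optimality and indexability are consequences of this computation and need no separate proof. The main theorem of \cite{kla}, with the weights normalized, then reduces to a comparison between short and long queues.

\appendices

\section{Proof of Lemma \ref{lem:bellman}}\label{app:bellman}

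We use the following standard result \cite[Ch.~6]{puterman}. In a discounted problem with countably many states, finitely many actions and bounded costs, the optimal cost is bounded and satisfies the Bellman equation, and a stationary policy attaining the minimum in that equation is optimal.

Summation by parts gives
\[
\sum_{t\ge0}\beta^tq(t)=\frac{q(0)}{1-\beta}+\frac\beta{1-\beta}\sum_{t\ge0}\beta^t\big(q(t+1)-q(t)\big).
\]
Apart from the constant $an/(1-\beta)$, problem \eqref{eq:single} is therefore the problem with one-step cost
\[
c(n,s)=Ws+\frac{a\beta}{1-\beta}\,\E[n'-n\mid n,s],
\]
where $n'$ is the next state. This cost is bounded because $|n'-n|\le R$. The result above thus applies to $U(n)=V(n)-an/(1-\beta)$. By \eqref{eq:C},
\[
C_s(n)-\frac{an}{1-\beta}=c(n,s)+\beta\,\E[U(n')\mid n,s].
\]
The right side is bounded, and it is the expression minimized in the Bellman equation for $U$. All three claims follow. \qed

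\section{Proof of Lemma \ref{lem:identity}}\label{app:identity}

By Lemma~\ref{lem:bellman}, $V=C_0-g^-=C_1-g^+$. By \eqref{eq:C}, $C_1(i+R)=C_0(i)+aR+W$. Therefore
\begin{equation}\label{eq:shift}
V(i+R)-V(i)=aR+W-g(i+R)^++g(i)^-.
\end{equation}
The sums in $C_1(n)$ and $C_0(n)$ run over the $R$ consecutive states starting at $n-m$ and at $n$, respectively. Cancelling their common terms gives
\[
g(n)=W-\frac\beta R\sum_{i=n-m}^{n-1}\big[V(i+R)-V(i)\big].
\]
Substitute \eqref{eq:shift} and note that $W-\frac{\beta m}R(aR+W)=b(n)$. \qed

\section{Proof of Proposition \ref{prop:index}}\label{app:index}

Let $P=\{n:w(n)\le W\}$ and $Q=\{n:w(n)\ge W\}$, so that $b\ge0$ on $P$ and $b\le0$ on $Q$. The extent to which $g$ has the wrong sign is
\[
\varepsilon=\sup\big(\{g(n)^-:n\in P\}\cup\{g(n)^+:n\in Q\}\big),
\]
which is finite by Lemma~\ref{lem:bellman}.

The sum in \eqref{eq:identity} has at most $R$ terms, each with $i<n\le i+R$. Since $w$ is nondecreasing, $n\in P$ implies $i\in P$, and $n\in Q$ implies $i+R\in Q$. Hence
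\begin{align*}
g(n)&\ge b(n)-\beta\varepsilon&&\text{for }n\in P,\\
g(n)&\le b(n)+\beta\varepsilon&&\text{for }n\in Q.
\end{align*}
These bounds give $\varepsilon\le\beta\varepsilon$, so $\varepsilon=0$. They now read $g\ge b\ge0$ on $P$ and $g\le b\le0$ on $Q$. Thus $g(n)$ has the sign of $b(n)$, zero included.

It follows that $D(W)=P$. This set is an initial segment of the states (possibly empty or all of them), it grows with $W$, and it contains $n$ exactly when $W\ge w(n)$. The index is therefore $w(n)$, which is \eqref{eq:index}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Call a class-$k$ queue \emph{short} if $n<R_k$ and \emph{long} otherwise. The three tables in question coincide on short queues. On long queues, each equals $a_kR_k$ times a positive constant that does not depend on $k$. Only the comparison of a short queue with a long one remains.

The largest index of a short queue is $S=\max_jW_j(R_j-1)$. Using $R_j-\beta(R_j-1)\ge1$ and then $1-\beta<\ell/L$, we get
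\[
S<\beta L<\frac{\beta\ell}{1-\beta}.
\]
The last quantity is the smallest Whittle index of a long queue. So \eqref{eq:index} ranks every long queue strictly above every short one.

1) The smallest value of \eqref{eq:modified} on long queues is $\ell L$. Under \eqref{eq:condition} it exceeds $S$, so the two rankings agree, ties included. If $\ell\ge1$, then $\ell L\ge L>S$.

2) After the replacement, the smallest value on long queues is $L>S$, and the rankings again agree.

3) Suppose $\ell L\le S$. Choose a user $u$ whose class has $a_kR_k=\ell$, and a different user $v$ whose class has $W_j(R_j-1)=S$. Give $v$ the length $R_j-1$, make $u$ and $M-1$ further users long, and leave the rest empty. The only Whittle allocation is the set of the $M$ long users. Under \eqref{eq:modified}, the user $v$ outside this set has an index at least that of $u$. The set is then either not an allocation or not the only one. \qed

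\section{Proof of Proposition \ref{prop:average}}\label{app:average}

Call the policy $\pi$. We have $w(n)\le\overline w(n)$, and $w(n)\to\overline w(n)$ as $\beta\to1$. Both depend on $n$ only through $\min\{n,R\}$. Hence, for $\beta$ close enough to $1$ and all $n$, the inequalities $w(n)\le W$ and $\overline w(n)\le W$ are equivalent. By Proposition~\ref{prop:index}, $\pi$ is optimal in \eqref{eq:single} for these $\beta$.

Since $\pi$ transmits whenever $n\ge R$, the queue never exceeds $\max\{q(0),2R-2\}$. It is thus a finite Markov chain, and its expected cost per slot over the first $T$ slots converges to some $\theta$.

We now apply the Abelian theorem \cite[App.~A]{sennott}. For a sequence $(u_t)$ bounded below, it states that the lower and upper limits of $(1-\beta)\sum_t\beta^tu_t$ as $\beta\to1$ lie between those of $\frac1T\sum_{t<T}u_t$ as $T\to\infty$. For the expected costs of $\pi$, it gives $(1-\beta)V(q(0))\to\theta$. The expected costs $u_t$ of any other policy satisfy $\sum_t\beta^tu_t\ge V(q(0))$, so $\limsup_T\frac1T\sum_{t<T}u_t\ge\theta$. \qed

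\end{document}
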